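# Three Finite Variants of the Conical Algorithm with Simplicial and Double-Simplicial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conical algorithm of Hansen, Jaumard, Meyer and Tuy minimizes a concave function over a polytope of $\mathbb R^n$ with $m$ constraints. It is guaranteed to stop only when its tolerance is positive. We give three variants that stop at an exact minimizer with tolerance zero.

The first uses only ω-subdivisions, each computed on a face inherited from the father cone. The second alternates a bounded number of arbitrary subdivisions with splits guided by samples of the constraints. For fixed $n$, it generates a number of cones polynomial in $m$. Both apply to every concave function and every polytope.

The third keeps a normal subdivision rule and changes the second cone of the double-simplicial bound. It needs nondegenerate optimal vertices, an assumption that cannot be dropped. It also needs either bounded strictly convex level sets or an arbitrarily small perturbation of the linear program giving ω.

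**Keywords:** Concave Minimization, Conical Algorithm, ω-Subdivision, Double-Simplicial Bound, Finite Termination.

## 1 Introduction

The problem studied here is

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\},\qquad P=\{x\in\mathbb R^n\mid A_ix\le 1,\ i=1,\dots,m\},$$

where $f$ is concave on $\mathbb R^n$, $n\ge2$ and $P$ is bounded. Any full dimensional polytope takes this form once the origin $O$ is placed in its interior.

Conical algorithms for $(CP)$ go back to Tuy [17] and, in branch-and-bound form, to Thoai and Tuy [16]. In each cone, a linear program provides a bound and a point ω through which the cone may be subdivided. Normal rules [18] secure convergence by inserting bisections among these ω-subdivisions.

Hansen, Jaumard, Meyer and Tuy [4] introduced the best simplicial and double-simplicial bounds and embedded them in a normal algorithm, CBB. By their Theorem 5, CBB is finite for a tolerance $\varepsilon>0$. For $\varepsilon=0$, the theorem allows an infinite run, whose incumbents then accumulate at optimal solutions. The same alternative appears in the convergence theorems for pure ω-subdivision of Jaumard and Meyer [7] and Locatelli [9], and in that of Kuno and Ishihama [8] for ω-bisection.

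Exact termination has been obtained by other means:

- Hamami and Jacobsen [3] split upon vertices within an exhaustive nondegenerate process.
- Benson and Sayin [1] generate neighboring vertices.
- Meyer and Jaumard [13] cover $P$ by cones with an arbitrary number of edges.
- For the simplicial algorithm, Locatelli and Thoai [11] add local searches, cuts and updates of the objective. Locatelli and Raber [10] prove finiteness under ω-subdivisions with strong assumptions on the initial simplex.
- Ban's method (see [6]) and that of Nast [14] split along constraint hyperplanes. The direct count for such splitting is exponential in $m$, even for fixed $n$.

Our aim is to remove the infinite alternative from Theorem 5 of [4], while keeping a partition into cones with $n$ edges and adding no cut to $P$. Theorem 2 does so in three ways.

1. If the linear program stays on a face of $P$ until that face is fathomed, ω-subdivisions alone give a finite algorithm for all $f$ and $P$. The depth of the tree is bounded in terms of the numbers of faces of $P$.
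2. If bisections are replaced by suitable rounds of splits, with at most $N$ other subdivisions between rounds, at most $m^{O(N\log n+n^3\log n)}$ cones are generated, for all $f$ and $P$.
3. With a new second cone in the double-simplicial bound, normal rules are finite when the optimal vertices are nondegenerate. The linear program giving ω is slightly perturbed, unless the level sets of $f$ are bounded and strictly convex.

We know of no earlier partitioning rule of pure ω type that is finite on all instances. Nor do we know of a bound for a conical branch-and-bound algorithm that is polynomial in $m$ and independent of $f$, $\varepsilon$ and the numerical data. As in the convergence analysis of [4], linear programs and γ-extensions are assumed to be computed exactly.

Section 2 deals with the bounds. Paragraphs 2.1 and 2.2 collect basic facts, and Paragraph 2.3 constructs the new second cone. Section 3 gives the subdivision rules, the algorithm and the main theorem. Section 4 shows some limits of these results, and Section 5 concludes.

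## 2 Simplicial and double-simplicial tests

Fix a simplex with $O$ in its interior. The $n+1$ cones over its facets are the *initial cones*. Every cone $K$ with vertex $O$ considered below lies in an initial cone and has $n$ linearly independent edges. It meets the corresponding facet in its *base* $U=\operatorname{conv}\{u^1,\dots,u^n\}$, and the $u^j$ are its *generators*.

Let $p(x)=\max_iA_ix$. The $j$th edge of $K$ leaves $P$ at $x^j=u^j/p(u^j)$. The incumbent value $\overline f$ will always satisfy

$$\overline f\le f(x^j),\qquad j=1,\dots,n. \tag{1}$$

### 2.1 Definitions and properties

For $\gamma\le f(z)$, the γ-extension of $z$ along $u$ is determined by $\overline\lambda(z,u;\gamma)=\sup\{\lambda\ge0\mid f(z+\lambda u)\ge\gamma\}$. We set $1/\infty=0$.

Let $D$ be the simplex spanned by the $n+1$ points where the initial edges leave $P$, and let $\overline f_0$ be the least value of $f$ at these points. Then $O\in\operatorname{int}D$ and $f\ge\overline f_0$ on $D$. For $\gamma\le\overline f_0$, the closed convex set $C_\gamma=\{x\mid f(x)\ge\gamma\}$ therefore contains $D$. Its gauge

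$$g_\gamma(u)=1/\overline\lambda(O,u;\gamma)$$

is finite and sublinear, and $C_\gamma=\{g_\gamma\le1\}$.

**Proposition 1** *The function $g_\gamma(u)$ is nondecreasing in γ and continuous in $(\gamma,u)$ on $(-\infty,\overline f_0]\times\mathbb R^n$.*

**Proof:** Monotonicity is clear. If $\gamma_k\uparrow\gamma$ and $t>\lim g_{\gamma_k}(u)$, then $u/t$ belongs to every $C_{\gamma_k}$, so $g_\gamma(u)\le t$.

If $\gamma_k\downarrow\gamma$ with $\gamma_k>\gamma$, then $f(O)>\gamma$. For $t>g_\gamma(u)$, concavity gives $f(u/t)>\gamma$, so $g_{\gamma_k}(u)\le t$ for large $k$.

This proves continuity in γ. Joint continuity follows because pointwise convergence of finite convex functions is locally uniform [15, Theorem 10.8]. ∎

### 2.2 Simplicial test

Define the linear form

$$c_{K,\gamma}\Big(\sum_j\lambda_ju^j\Big)=\sum_j\lambda_j\,g_\gamma(u^j).$$

**Proposition 2** *Let $\gamma\le\overline f\le\overline f_0$.*

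*a) If $x\in K$ and $c_{K,\gamma}(x)\le1$, then $f(x)\ge\gamma$.*

*b) If $\hat K\subseteq K$ and $\hat\gamma\le\gamma$, then $c_{\hat K,\hat\gamma}\le c_{K,\gamma}$ on $\hat K$.*

*c) $c_{K,\gamma}\le1$ on $\operatorname{conv}\{O,x^1,\dots,x^n\}$.*

**Proof:** Sublinearity gives $g_\gamma\le c_{K,\gamma}$ on $K$, whence a). At each generator $\hat u$ of $\hat K$,
$$c_{\hat K,\hat\gamma}(\hat u)=g_{\hat\gamma}(\hat u)\le g_\gamma(\hat u)\le c_{K,\gamma}(\hat u),$$
whence b). Finally, $c_{K,\gamma}(x^j)=g_\gamma(x^j)\le1$ by (1). ∎

For a face $G$ of $P$, possibly $P$ itself, consider

$$LP(K,G,\gamma)\qquad\max\{c_{K,\gamma}(x)\mid x\in K\cap G\}.$$

We call $G$ *fathomed in $K$* if this program is infeasible or has value at most 1. The cone $K$ *passes the simplicial test* if $P$ is fathomed in $K$. For $G=P$, this is the usual linear program of [4, 16].

We shall also use the simplicial bound of Tuy and Thai [20]. Order the constraints so that
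$$1=A_{i_1}x^1\ge A_{i_2}x^1\ge\dots\ge A_{i_m}x^1 .$$
If $A_{i_1}u^j>0$ for all $j$, put

$$v^j=\frac{u^j}{A_{i_1}u^j},\qquad \beta(K)=\min\{f(O),f(v^1),\dots,f(v^n)\}.$$

Since $K\cap P\subseteq\operatorname{conv}\{O,v^1,\dots,v^n\}$, the number $\beta(K)$ bounds $f$ from below on $K\cap P$.

A sequence of cones *shrinks to* a boundary point $x$ of $P$ if all the generators converge to one positive multiple of $x$. Then $x^1\to x$, so the constraints tight at $x$ eventually come first in the above order. Hence the $v^j$ are eventually defined, and

$$v^j\to x,\qquad j=1,\dots,n. \tag{2}$$

### 2.3 Double-simplicial test with a new second cone

Let $K'\supseteq K\cap P$ be a cone with vertex $z'$ and $n$ independent edges, such that $K\cap K'$ is bounded. Suppose that a hyperplane $H=\{y\mid ay=b\}$ cuts off two simplices
$$S(H)=K\cap\{ay\le b\},\qquad S'(H)=K'\cap\{ay\ge b\}.$$
The double-simplicial bound of [4] is the minimum of $f$ over $S(H)\cup S'(H)$.

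In [4], $K'$ is read from an optimal basis of the linear program. We instead build it from the constraints that are closest to being tight at $x^1$.

Assume that the $v^j$ are defined. Let $r\le n$ be such that $A_{i_1},\dots,A_{i_r}$ are linearly independent. Complete these rows to a basis by coordinate forms $y\mapsto y_l$, $l\in\Lambda$. Put $\tau_l=\max_jv^j_l$ and

$$K'_r=\{y\mid A_{i_s}y\le1\ \ (s=1,\dots,r),\quad y_l-\tau_lA_{i_1}y\le0\ \ (l\in\Lambda)\}. \tag{3}$$

The inequalities indexed by Λ are homogeneous and hold at each $v^j$, hence on $K$. Therefore
$$K\cap P\subseteq K\cap K'_r\subseteq\operatorname{conv}\{O,v^1,\dots,v^n\}.$$

The matrix $Q$ of system (3) is nonsingular. Thus $K'_r$ is a cone whose edge directions $u'^1,\dots,u'^n$ are the columns of $-Q^{-1}$. Its vertex $z'$ is the solution of

$$A_{i_s}z'=1\ \ (s=1,\dots,r),\qquad z'_l=\tau_l\ \ (l\in\Lambda). \tag{4}$$

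Proposition 6 of [4] gives a condition under which a second simplex improves the bound. With the cone (3), the bound can become exact, because both simplices fit inside $P$.

**Theorem 1** *Let $x$ be a boundary point of $P$ at which exactly $r$ constraints are tight, and assume that their rows are linearly independent. If the cones $K^k$ shrink to $x$, then for all large $k$ the cone $K'_r$ associated with $K^k$ is defined, and some hyperplane $H$ satisfies*
$$K^k\cap P\subseteq S(H)\cup S'(H)\subseteq P,$$
*where $S(H)$ is a simplex and $S'(H)=\operatorname{conv}\{z',z'+\sigma u'^1,\dots,z'+\sigma u'^n\}$ with $\sigma>0$.*

**Proof:** For large $k$, the indices $i_1,\dots,i_r$ are those of the constraints tight at $x$, so $K'_r$ is defined. By splitting the sequence into finitely many subsequences, we may assume that their order and the set Λ do not depend on $k$.

By (2), $\tau_l\to x_l$, and then $z'\to x$ by (4). The matrix $Q$ tends to the matrix obtained by replacing $\tau_l$ with $x_l$, which is also nonsingular. Hence the $u'^j$ converge.

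Let $a$ be the sum of the rows of $Q$. Then

$$az'=r,\qquad au'^j=-1,\qquad av^j\to r\qquad(j=1,\dots,n).$$

Choose $\sigma\in(0,r)$ so small that every constraint that is slack at $x$ is also slack at the points $x+\sigma\lim u'^j$. Let $H=\{y\mid ay=r-\sigma\}$.

The set $S'(H)$ is then the simplex in the statement. Its points satisfy constraints $i_1,\dots,i_r$ by (3). For large $k$ they satisfy the other constraints by the choice of σ.

For large $k$, $S(H)$ is the simplex with vertices $O$ and $(r-\sigma)v^j/(av^j)$. The latter points tend to $(1-\sigma/r)x\in\operatorname{int}P$, so eventually $S(H)\subseteq P$. The first inclusion of the statement holds because $K^k\cap P\subseteq K^k\cap K'_r$. ∎

The following procedure uses Theorem 1 without knowing $x$, $r$ or $H$. It solves at most $n$ linear programs.

**Procedure DS**

If the $v^j$ are defined, perform the following steps for each $r$ such that $K'_r$ is defined and $z'\in P$.

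**Step 1 (Updating the incumbent):** Update $\overline f$ with $z'$ and with the last point of $P$ on each edge of $K'_r$. Set $\gamma=\overline f-\varepsilon$.

**Step 2 (Computing γ-extensions):** Compute $\overline\lambda'_j=\overline\lambda(z',u'^j;\gamma)$ for all $j$. If one of them is zero, go to the next $r$. Otherwise define $c'(z'+\sum_j\mu_ju'^j)=\sum_j\mu_j/\overline\lambda'_j$.

**Step 3 (Testing):** Solve
$$\max\{t\mid t\le c_{K,\gamma}(y),\ t\le c'(y),\ y\in K\cap K'_r\}.$$
If the value is at most 1, stop: $K$ *passes the double-simplicial test*.

**Proposition 3** *If $K$ passes the double-simplicial test, then $f\ge\overline f-\varepsilon$ on $K\cap P$. Under the assumptions of Theorem 1, $K^k$ passes it for all large $k$.*

**Proof:** If the test succeeds, each $y\in K\cap P$ satisfies $c_{K,\gamma}(y)\le1$ or $c'(y)\le1$. In the first case $f(y)\ge\gamma$ by Proposition 2a). In the second, $y$ is a convex combination of $z'$ and its finite γ-extensions, plus a recession direction of $C_\gamma$. So again $y\in C_\gamma$.

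Now take $H$ as in Theorem 1. Then $z'\in P$, and Step 1 ensures that $\overline\lambda'_j\ge\sigma$ for all $j$. Hence $c'\le1$ on $S'(H)$. The vertices of $S(H)$ are feasible points on the edges of $K^k$, so $c_{K^k,\gamma}\le1$ on $S(H)$ by Proposition 2c). These two simplices cover $K^k\cap K'_r$, so the test succeeds. ∎

## 3 Embedding of the tests in a finite branch-and-bound algorithm

### 3.1 Subdivisions

Let $v=\sum_j\lambda_ju^j$ be a nonzero point of $K$. Subdividing $K$ *via* $v$ creates one son for each $j$ with $\lambda_j>0$. In that son, $u^j$ is replaced by the multiple of $v$ lying in the base. A *branch* is a sequence of cones, each a son of the previous one.

The three rules below are applied only to cones that have just failed the simplicial test at the level $\gamma=\overline f-\varepsilon$.

**Rule R1 (ω-subdivision on faces).** Each cone carries a chain of faces $P=G_0\supset G_1\supset\dots\supset G_s$. For an initial cone, the chain consists of $P$ alone.

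1. While the last face of the chain is fathomed in $K$, remove it. This never removes $P$.
2. Let $G_s$ now be the last face, and let ω be an optimal vertex of $LP(K,G_s,\gamma)$.
3. Append to the chain the smallest face of $P$ containing ω, unless that face is $G_s$.
4. Subdivide $K$ via ω. The sons inherit the chain.

In other words, constraints that are tight at ω are kept as equalities until the face they define is fathomed. Ordinary ω-subdivision would always use $G_0$.

**Rule R2 (sampled splits).** This rule combines splitting along hyperplanes, as in Ban's method, with the sampling technique of Clarkson [2] and Meiser [12].

We use the theorem of Haussler and Welzl [5]. If a set system on a finite set $M$ has VC-dimension at most $d$ and $0<\delta\le\frac12$, then some subset of $M$ of size $O(\frac d\delta\log\frac d\delta)$ meets every member having more than $\delta|M|$ elements. A random sample of this order has the property with probability at least $1/2$.

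Apply this to the points $A_i$ and to open halfspaces, with $d=n+1$ and $\delta=1/(4n)$. We obtain $\kappa=O(n^2\log n)$ such that each nonempty $M\subseteq\{1,\dots,m\}$ has a nonempty subset $R$ with $|R|\le\kappa$ and

$$\Big|\{i\in M\mid A_iu>\max_{h\in R}A_hu\}\Big|\le\frac{|M|}{4n}\qquad\text{for all }u\in\mathbb R^n. \tag{5}$$

Indeed, the set in (5) is disjoint from $R$ and, for $u\ne0$, is cut out by an open halfspace.

Each cone carries a set $M$ such that $p(x)=\max_{i\in M}A_ix$ on the cone. Initially $M=\{1,\dots,m\}$. A *round* consists of the following operations. After each split, both sons resume the round where their father left it.

1. Choose $R$ satisfying (5), with $|R|\le\kappa$, and a *leader* $\ell\in R$.
2. Treat each other $h\in R$ in turn. While $A_h-A_\ell$ is positive at one generator and negative at another, subdivide via its zero on the segment joining them. When no such pair remains, one of $A_h$, $A_\ell$ dominates the other on the cone. Its index becomes the leader.
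3. Replace $M$ by $\hat M=\{\ell\}\cup\{i\in M\mid A_iu^j>A_\ell u^j\text{ for some }j\}$.

The rows dropped in operation 3 are dominated by $A_\ell$ on the cone, so $\hat M$ still represents $p$ there.

Fix an integer $N\ge0$. Under Rule R2, runs of at most $N$ arbitrary subdivisions alternate with rounds along every branch. The runs may consist, for instance, of ordinary ω-subdivisions.

**Proposition 4** *Along a branch, a round makes at most $(n-1)(\kappa-1)$ splits, each with two sons. If $|M|\ge2$, then $|\hat M|-1\le(|M|-1)/2$.*

**Proof:** Each split lowers by one the number of generators at which $A_h-A_\ell$ is nonzero, and it requires two such generators. So each $h$ causes at most $n-1$ splits.

At the end of the round, $A_\ell u^j=\max_{h\in R}A_hu^j$ for every generator. Summing (5) over the $n$ generators gives $|\hat M|-1\le|M|/4\le(|M|-1)/2$. ∎

**Rule R3 (normal subdivision).** Fix $\alpha_0\in(0,\frac12]$, $\eta\ge0$ and a compact interval $\Gamma\subset(-\infty,\overline f_0]$.

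A *bisection* is a subdivision via $\alpha u^j+(1-\alpha)u^{j'}$, where $[u^j,u^{j'}]$ is a longest edge of the base and $\alpha_0\le\alpha\le\frac12$. An *ω-subdivision* is a subdivision via $\omega=\sum_j\lambda_ju^j$, where λ solves

$$\max\Big\{\sum_j\lambda_j\psi_\gamma(u^j)\ \Big|\ \sum_j\lambda_ju^j\in P,\ \lambda\ge0\Big\},\qquad\psi_\gamma=g_\gamma+\eta\|\cdot\|. \tag{6}$$

The norm is Euclidean, and the level $\gamma\in\Gamma$ in (6) may depend on the cone. Rule R3 is any rule that uses only these two operations and bisects infinitely often on each infinite branch. We assume:

**(A)** Either $\eta>0$, or $C_\gamma$ is bounded and strictly convex for all $\gamma\in\Gamma$.

For $\eta=0$, program (6) is the linear program of [4]. This value of η is allowed when the level sets are ellipsoids, as for strictly concave quadratic functions and for the test function of [4]. In either case of (A),

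$$\psi_\gamma(y+y')<\psi_\gamma(y)+\psi_\gamma(y')\quad\text{whenever }y,y'\text{ are linearly independent.} \tag{7}$$

The definition of a normal rule does not require the bases to shrink to a point, and the classical analysis uses a weaker property (see [19] and [4, Proposition 7]). We show that under (A) they do shrink. The use of bounded dual solutions is borrowed from [7, 8].

**Proposition 5** *Under Rule R3 and assumption (A), the bases along any infinite branch shrink to a point.*

**Proof:** Let $U^k$ be the bases and $U^*=\bigcap_kU^k$. Whenever all $n$ generators converge along a subsequence, $U^*$ is the convex hull of their limits. So $U^*$ is a polytope. Suppose that its vertex set $V$ has at least two elements.

The compact set
$$Z=\{\alpha w+(1-\alpha)w'\mid w,w'\in V,\ w\ne w',\ \alpha_0\le\alpha\le\tfrac12\}$$
is disjoint from $V$. Fix $0<\rho<\operatorname{dist}(Z,V)$, and call a generator *far* if its distance to $V$ exceeds ρ.

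*For large $k$, a bisection increases the number of far generators.* The endpoints of a longest edge of $U^k$ can accumulate only at pairs of points realizing the diameter of $U^*$. Such points are distinct vertices. Hence the removed generator is eventually not far, while the new one approaches $Z$ and is far.

*For large $k$, an ω-subdivision does not remove a far generator.* Let $y\ge0$ be an optimal dual solution of (6), and let $\pi=\sum_iy_iA_i$. By dual feasibility and complementary slackness,

$$\pi u^j\ge\psi_\gamma(u^j)\quad\text{for all }j,\quad\text{with equality if }\lambda_j>0. \tag{8}$$

Some linear form equals 1 on the base of the initial cone, so $\sum_j\lambda_j$ is bounded in (6) independently of $k$. The coefficients $\psi_\gamma(u^j)$ are bounded too. Hence the optimal value $\sum_iy_i$ is bounded, and so is π.

Suppose that ω-subdivisions remove far generators infinitely often. Take a subsequence of these steps along which π, γ and all the generators converge. Denote the first two limits by $\pi^*$ and $\gamma^*$. We may also assume that the removed generator has a fixed index. It then tends to some $u\in U^*\setminus V$.

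Every $w\in V$ is the limit of a generator. By (8) and Proposition 1,
$$\pi^*u=\psi_{\gamma^*}(u),\qquad \pi^*w\ge\psi_{\gamma^*}(w)\quad(w\in V).$$
Write $u=\sum_{w\in V}\theta_ww$ as a convex combination. At least two weights are positive. Distinct points of $V$ are pairwise linearly independent, since they lie in a hyperplane that misses $O$. So (7) gives
$$\pi^*u=\psi_{\gamma^*}(u)<\sum_w\theta_w\psi_{\gamma^*}(w)\le\pi^*u,$$
a contradiction.

Thus the number of far generators is eventually nondecreasing, and it increases infinitely often. This is impossible, as it is at most $n$. ∎

### 3.2 Algorithm

**Algorithm FCBB**

**Step 1 (initialization):** Choose $\varepsilon\ge0$ and one of the Rules R1, R2, R3. Let $\overline x$ be a best vertex of $D$ and set $\overline f=\overline f_0$. Bound the initial cones as in Step 4 and put them in a list $\mathcal L$.

**Step 2 (selection and fathoming):** If $\mathcal L=\emptyset$, return $\overline x$. Otherwise remove from $\mathcal L$ a cone $K$ with least bound $\underline f(K)$. Check, in this order, whether

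- $\underline f(K)\ge\overline f-\varepsilon$;
- $K$ passes the double-simplicial test (optional under R1 and R2);
- $K$ passes the simplicial test at the level $\gamma=\overline f-\varepsilon$.

If one of these holds, discard $K$ and repeat Step 2.

**Step 3 (subdivision):** Subdivide $K$ by the chosen rule. Update $\overline x$ and $\overline f$ with the point where the new edge leaves $P$.

**Step 4 (bounding):** For each new cone $\hat K$, compute a finite lower bound $\underline f(\hat K)$ of $f$ on $\hat K\cap P$. Any simplicial or double-simplicial bound of [4] may be used. Under R3, raise it to $\beta(\hat K)$ if the latter is defined and larger. Add the new cones to $\mathcal L$ and go to Step 2.

Steps 1 and 3 ensure (1).

### 3.3 Finite termination

Let $\varphi_d(P)$ denote the number of $d$-dimensional faces of $P$. A vertex is *nondegenerate* if exactly $n$ constraints are tight at it.

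**Theorem 2** *Let $\varepsilon\ge0$. In each of the following cases, Algorithm FCBB stops after finitely many iterations with a point $\overline x\in P$ such that $f(\overline x)\le f^*+\varepsilon$. For $\varepsilon=0$, it thus returns a global minimizer.*

*a) Rule R1 is used, with $f$ and $P$ arbitrary. The number of subdivisions on a branch is then at most*
$$\sum_{d=0}^{n-2}(d+1)\,\varphi_d(P).$$

*b) Rule R2 is used, with $f$ and $P$ arbitrary. A branch then has $O((N+n^3\log n)\log m)$ subdivisions, and at most $m^{O(N\log n+n^3\log n)}$ cones are generated. The implied constants are absolute.*

*c) Rule R3 is used, assumption (A) holds, and every optimal vertex of $(CP)$ is nondegenerate.*

**Proof:** The incumbent value never increases. By Propositions 2a) and 3, every discarded cone $K$ therefore satisfies, from the time it is discarded,

$$f\ge\overline f-\varepsilon\quad\text{on }K\cap P. \tag{9}$$

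At termination the discarded cones cover $P$, which proves the claim on $\overline x$. Each cone has at most $n$ sons, so by König's lemma termination follows once infinite branches are excluded.

**a)** Consider a branch. Let $K^k$ be its subdivided cones, and let $\gamma_k$ and $\omega^k$ be the corresponding levels and subdivision points. Put $c_k=c_{K^k,\gamma_k}$, so that $c_k(\omega^k)>1$.

By Proposition 2c), $\omega^k$ is not on an edge of $K^k$. Nor is it interior to $P$: in that case the program would be posed on $K^k\cap P$, and a larger multiple of $\omega^k$ would be better. So $\omega^k$ lies in the relative interior of a proper face $F_k$ of $P$.

Fix a proper face $F$ of dimension $d$. Its linear span $L$ has dimension $d+1$. Let $\nu_k$ be the number of generators of $K^k$ that lie in $L$. Then $0\le\nu_k\le d+1$.

*If $F_k=F$, then $\nu_{k+1}=\nu_k+1$.* The new generator lies in $L$. It is therefore enough to show that no generator $u^j$ with a positive coefficient in $\omega^k$ lies in $L$. Suppose that one does. Choose $i$ with $A_ix=1$ on $F$, so that $\operatorname{aff}F=L\cap\{A_ix=1\}$, and put
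$$e=u^j-(A_iu^j)\,\omega^k.$$
This vector is nonzero because $\omega^k$ is not on an edge. It lies in $L$ and satisfies $A_ie=0$, so $\omega^k\pm te\in F$ for small $t>0$.

Moreover, $e$ involves only generators that have a positive coefficient in $\omega^k$. So $\omega^k\pm te\in K^k$ for small $t$. The face $G_s$ on which $\omega^k$ was computed contains $F$. Hence $\omega^k$ is not a vertex of $K^k\cap G_s$, a contradiction.

In particular, $F_k$ is never a facet, since a facet has $L=\mathbb R^n$.

*If $F_k=F_{k'}=F$ with $k<k'$, then $\nu_k\le\nu_{k+1}\le\dots\le\nu_{k'}$.* The face $F$ belongs to the chain that $K^k$ passes on. Suppose that it is removed at a cone $K^l$ with $k<l\le k'$. Then $c_l\le1$ on $K^l\cap F$. Since $\gamma_{k'}\le\gamma_l$, Proposition 2b) gives $c_{k'}(\omega^{k'})\le1$, which is false.

So $F$ stays in the chain, and all the points $\omega^k,\dots,\omega^{k'}$ lie in $F$. Each of these subdivisions introduces a generator in $L$, and hence cannot lower ν.

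Together, the two claims show that $F_k=F$ for at most $d+1$ indices $k$. Summing over the faces of dimension at most $n-2$ proves a).

**b)** Suppose that the set $M$ of a cone $K$ is a singleton. Then $p$ is linear on $K$, so $K\cap P=\operatorname{conv}\{O,x^1,\dots,x^n\}$. By Proposition 2c), $K$ passes the simplicial test and is not subdivided.

By Proposition 4, $M$ is a singleton after at most $q=\lceil\log_2m\rceil$ rounds. A branch therefore contains at most $q$ runs and $q$ rounds, and at most
$$q\,\big(N+(n-1)(\kappa-1)\big)$$
subdivisions. A run turns one cone into at most $n^N$ cones, and a round turns one cone into at most $2^{(n-1)(\kappa-1)}$. So the tree has at most
$$(n+1)\left(n^N\,2^{(n-1)(\kappa-1)}\right)^q$$
leaves. The number of cones is at most the number of leaves times one plus the depth. Since $\kappa=O(n^2\log n)$, this proves b).

**c)** Suppose that there is an infinite branch $K^k$. By Proposition 5, it shrinks to a boundary point $x$ of $P$.

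We first show that $\underline f(K^k)\le f^*$. Consider the moment when $K^k$ is selected. If $\overline f-\varepsilon\le f^*$, the inequality holds because $K^k$ is not discarded. Otherwise, by (9), no discarded cone contains a minimizer. Some cone of the list then has a bound at most $f^*$, and $K^k$ has the least bound.

For large $k$ we thus have $\beta(K^k)\le f^*$. By (2), it follows that $\min\{f(O),f(x)\}\le f^*$.

A concave function that attains its minimum over a convex set at a relative interior point is constant on that set [15, Theorem 32.1]. If $f(O)=f^*$, then $f$ is constant on $P$. So $f(x)=f^*$ in either case. For the same reason, $f=f^*$ on the smallest face containing $x$.

Any vertex of this face is optimal, hence nondegenerate. The constraints tight at $x$ are tight at that vertex, so their rows are linearly independent. By Proposition 3, $K^k$ passes the double-simplicial test for large $k$. It is then discarded, a contradiction. ∎

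## 4 Limiting examples

In this section, $f=-p$ and $\varepsilon=0$, so that $\overline f=f^*=-1$ and $C_{-1}=P$. Suppose that cones are discarded only through simplicial or double-simplicial bounds or tests, with any choice of second cone.

For each discarded cone $K$, the set $K\cap P$ is then covered by at most two simplices $S,S'\subseteq P$. The vertices of $S$ lie on the edges of $K$. With simplicial bounds and tests, only $S$ is present.

Bisection with ratio $1/2$ and a fixed tie-breaking rule produces countably many cones, which depend only on the initial simplex. Call a vertex of $P$ *generic* if it lies on the boundary of none of them. After almost any rotation of $P$ about $O$, all its vertices are generic.

**Proposition 6** *Let $f=-p$ and $\varepsilon=0$.*

*a) If $P$ has a generic vertex, pure bisection with simplicial bounds and tests does not terminate.*

*b) If a generic vertex lies on more than $n$ facets, pure bisection with double-simplicial bounds and tests does not terminate, however the second cones are chosen.*

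*c) Under any subdivision rule, termination requires at least $\varphi_0(P)/(2n+2)$ cones.*

**Proof:** A vertex of $P$ that lies in a simplex contained in $P$ is a vertex of that simplex. Each discarded cone therefore contains at most $2n+2$ vertices of $P$, which gives c).

Suppose that pure bisection terminates, and let $x$ be a generic vertex. It is interior to some discarded cone $K$. It is not on an edge of $K$, so $x\notin S$. This gives a).

Since $S$ is closed, all points of $P$ near $x$ belong to $S'$. As $S'\subseteq P$, the two sets coincide near $x$. A point of a simplex lies on at most $n$ of its facets, which gives b). ∎

By a), the second simplex is essential in Theorem 2c), even if the best simplicial bound is used. By b), the nondegeneracy assumption cannot be removed from that statement. Polars of cyclic polytopes have $\Omega(m^{\lfloor n/2\rfloor})$ vertices for fixed $n$. So by c), the exponent in Theorem 2b) cannot be brought below $\lfloor n/2\rfloor$.

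## 5 Conclusions

The convergence guarantee of [4] can be replaced by exact finite termination. For arbitrary $f$ and $P$, it is enough to compute the ω-subdivisions on inherited faces, or to replace the bisections by sampled splits. In both cases the size of the tree has a purely combinatorial bound. When the optimal vertices are nondegenerate and (A) holds, a suitable second cone makes normal rules finite.

These results concern modified algorithms. They do not assert that CBB, with its original second cone and subdivision point, is finite. The bound of Theorem 2b) is a guarantee for the branch-and-bound scheme and does not improve on complete vertex enumeration in the worst case. The best exponent, which lies between $\lfloor n/2\rfloor$ and $O(n^3\log n)$, remains to be found. We have made no computational experiments, and the practical merits of the three rules have still to be compared.
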